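\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\SC}{\mathbb S_{\mathbb C}}
\newcommand{\B}{\boldsymbol B}
\newcommand{\Y}{\boldsymbol Y}
\newcommand{\Z}{\boldsymbol Z}
\newcommand{\J}{\mathcal J}
\newcommand{\Adm}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for Sequential Global Programming in Material Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global convergence theorem of Semmler, Pflug and Stingl for sequential global programming is revisited. A short proof is given that every accumulation point of the iterates is first order optimal. It rests on an algebraic identity for the model and on one comparison of function values. No second derivatives, no convexity of the model and no bound on the accepted proximal parameters are needed. The further claim of the original paper that the whole sequence of iterates converges is shown to be false for a smooth objective. It is proved for analytic data, which include the cloaking and tomography problems for which the method was designed.
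\end{abstract}

\section{Introduction}

Sequential global programming (SGP) was introduced by Semmler, Pflug and Stingl \cite{SPS} to select material tensors from a non-convex set in electromagnetic scattering problems. Its separable models go back to the method of moving asymptotes \cite{Sv87} and to free material optimization \cite{SKL}. Each model is minimized globally, and a proximal parameter $\tau$ is raised until the minimizer passes a descent test. The method has since been applied to nanoparticles \cite{Nees} and porous media \cite{Vu}. Its main theorem states that the objective values converge and that all accumulation points are first order optimal \cite[Theorems 11 and 13]{SPS}. (Statements of \cite{SPS} are quoted from the arXiv version.) The only proof known to us is the original one. It derives a bound on $\tau$ from uniform convexity of the models, and then transports a descent direction from the accumulation point to nearby iterates by estimating first and second derivatives.

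Several arguments are known for related methods. If the model majorizes the objective, it suffices to compare its minimizer with a fixed competitor and pass to the limit, see \cite[Theorem 1]{RHL} for convex feasible sets. Proximal gradient methods on non-convex sets are treated in \cite{TSP,Pau} for small constant steps and in \cite{KY} for locally Lipschitz gradients. Models with a uniform two-sided error bound are studied in \cite{DIL}. None of these applies to SGP as it stands: the models are hyperbolic, $\tau$ is not bounded in advance, and an accepted model need not majorize the objective even at the new iterate (although the last step of the proof in \cite{SPS} uses this). Closest to our result is the theorem of Olikier and Waldspurger \cite[Theorem 5.1]{OW} on projected gradient descent with a merely continuous gradient. Its proof has three parts, the first of which bounds the number of backtracking steps near every non-stationary point.

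In this paper the bound on $\tau$ is bypassed. To compare an accumulation point with a competitor at distance $d$, we inspect in every iteration the last trial whose parameter does not exceed $\eps/d$. If this trial was accepted, its step tends to zero. If it was rejected, its parameter is of order $\eps/d$, and the proximal term absorbs the error of the model. One inequality covers both cases. The comparison with a fixed competitor is taken from \cite{RHL}. The use of rejected trials is classical for the Armijo rule \cite{Ber}, and the fact that backtracking cannot skip an interval of fixed ratio is also exploited in \cite[Section 5.1]{OW}. Our contribution is to combine these so that no analysis of the inner loop is required. The complete proof consists of Lemma~\ref{lem:model} and Theorems~\ref{thm:values} and~\ref{thm:main}, and it relies on no cited result.

Two accompanying assertions of \cite{SPS} cannot be kept as printed. The inner loop need not terminate under the strict descent test, which is easily repaired (Lemma~\ref{lem:inner}). More seriously, the convergence of the whole sequence claimed in \cite[Theorem 11\,b)]{SPS} is false under the hypotheses made there. We give a counterexample and prove the claim for analytic data.

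Section~\ref{sec:pre} states the problem. Section~\ref{sec:alg} contains the algorithm and the convergence proof. Section~\ref{sec:ex}, on which that proof does not depend, deals with the whole sequence.

We write $\SC$ for the complex symmetric $2\times2$ matrices, with scalar product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$ and norm $\|\cdot\|$. The same symbols are used for tuples $\B=(B_1,\dots,B_K)$ in the Euclidean product $\SC^K$. Real and imaginary parts are denoted by $Y^R$ and $Y^I$, the identity matrix by $\mathbf 1$, and the Loewner order by $\preceq$ and $\prec$.

\section{Prerequisites}\label{sec:pre}

The admissible tensors form a graph $\G=\bigcup_l\psi_l([0,1])$ with finitely many $C^2$ edges $\psi_l:[0,1]\to\SC$. The discretized design problem is
\[
\min_{\B\in\Adm}\ \J(\B):=f(\B)+\gamma J^g(\B),\qquad \Adm:=\G^K,\quad\gamma\ge0 .
\]
The set $\Adm$ is compact. The function $f$ is the sum of a quadratic regularization and a physical objective $J^p(\B,\boldsymbol u(\B))$. The state $\boldsymbol u(\B)$ solves a discretized Helmholtz equation, that is, a linear system which depends affinely on $\B$ and is uniquely solvable for $\B\in\Adm$. The term $J^g$ penalizes intermediate materials. We use only the following properties.

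\begin{assumption}[regularity]\label{ass}
The function $f$ is defined near $\Adm$ and differentiable at every point of $\Adm$, and $\nabla f$ is continuous on $\Adm$. The function $J^g:\Adm\to\R$ is lower semicontinuous.
\end{assumption}

This is less than is required in \cite{SPS}, where $f$ is continuously differentiable, and $\J$ is continuous and twice continuously directionally differentiable. The particular grayness term of \cite[Section 4.3]{SPS} can be written as
\begin{equation}\label{eq:gray}
J^g(\B)=\sum_{i=1}^K\min\{t(1-t)\mid \psi_l(t)=B_i\text{ for some }l\}.
\end{equation}
It is lower semicontinuous because the pairs $(l,t)$ range over a compact set.

\section{Optimization Algorithm}\label{sec:alg}

We first recall the model and the algorithm of \cite{SPS}, and then prove convergence.

\subsection{Hyperbolic approximation}

Fix complex multiples $L,U$ of $\mathbf 1$ with $L^s\prec Y^s\prec U^s$ for all $Y\in\G$ and $s\in\{R,I\}$.

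\begin{definition}[hyperbolic approximation]
Let $\bar\B,\B\in\Adm$ and $\tau\ge0$. For each $i\le K$ and $s\in\{R,I\}$ abbreviate
\[
X=B_i^s,\qquad \bar X=\bar B_i^s,\qquad D=X-\bar X,\qquad G=(\nabla f(\bar\B))_i^s=G_++G_-,
\]
where $G_+\succeq0$ and $G_-\preceq0$ are the projections of $G$ onto the semidefinite cones. Then
\begin{align*}
f^\tau_{\bar\B}(\B):=f(\bar\B)+\sum_{i,s}\Big[
&\big\langle (U^s-\bar X)G_+(U^s-\bar X)+\tau D^2,(U^s-X)^{-1}\big\rangle\\
{}+{}&\big\langle (L^s-\bar X)G_-(L^s-\bar X)-\tau D^2,(L^s-X)^{-1}\big\rangle\\
{}-{}&\langle G_+,U^s-\bar X\rangle-\langle G_-,L^s-\bar X\rangle\Big].
\end{align*}
The model of $\J$ is $\J^\tau_{\bar\B}:=f^\tau_{\bar\B}+\gamma J^g$, and its error is
\[
E^\tau_{\bar\B}:=\J^\tau_{\bar\B}-\J=f^\tau_{\bar\B}-f .
\]
\end{definition}

The grayness term cancels in the error. Hence $E^\tau_{\bar\B}(\B)$ is jointly continuous in $(\tau,\bar\B,\B)$.

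\begin{lemma}[model error]\label{lem:model}
There are $a,b>0$ with the following property. For every $\bar\B\in\Adm$ and $\eps>0$ there is $C\ge0$ such that, for all $\tau\ge0$ and $\B\in\Adm$,
\begin{equation}\label{eq:error}
(a\tau-C)r^2-\eps r\ \le\ E^\tau_{\bar\B}(\B)\ \le\ (b\tau+C)r^2+\eps r,
\qquad r:=\|\B-\bar\B\|.
\end{equation}
\end{lemma}

\begin{proof}
Apply $(A+D)A^{-1}(A+D)-(A+D)=D+DA^{-1}D$ with $A=U^s-X$ and with $A=L^s-X$. By cyclicity of the trace,
\begin{equation}\label{eq:identity}
\begin{aligned}
f^\tau_{\bar\B}(\B)&=f(\bar\B)+\langle\nabla f(\bar\B),\B-\bar\B\rangle+Q,\\
Q&:=\sum_{i,s}\Big[\big\langle\tau\mathbf 1+G_+,D(U^s-X)^{-1}D\big\rangle
+\big\langle\tau\mathbf 1-G_-,D(X-L^s)^{-1}D\big\rangle\Big].
\end{aligned}
\end{equation}
By compactness, the eigenvalues of both inverses lie in a fixed interval $[a/2,b/2]$ with $a>0$. Those of $\tau\mathbf 1\pm G_\pm$ lie in $[\tau,\tau+M]$, where $M:=\max_\Adm\|\nabla f\|$. Since $\sum_{i,s}\|D\|^2=r^2$, we get $a\tau r^2\le Q\le b(\tau+M)r^2$.

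Now $E^\tau_{\bar\B}(\B)=Q-T$ with $T:=f(\B)-f(\bar\B)-\langle\nabla f(\bar\B),\B-\bar\B\rangle$. The remainder $T$ is bounded on $\Adm$, and $|T|\le\eps r$ for small $r$. Hence $|T|\le\eps r+C_0r^2$ on $\Adm$ for some $C_0$, and we take $C=C_0+bM$.
\end{proof}

\begin{algo}[Sequential Global Programming]\label{alg}
Fix $\B^1\in\Adm$, $\theta>1$, $\delta>0$ and $\bar\tau>0$. For $m=1,2,\dots$:
\begin{enumerate}
\item Choose $\tau\in(0,\bar\tau]$.
\item Compute a global minimizer $\Z$ of $\J^\tau_{\B^m}$ on $\Adm$, the \emph{trial point}.
\item Accept $\Z$ as $\B^{m+1}$ if
\begin{equation}\label{eq:test}
\J(\Z)<\J(\B^m)-\delta\|\Z-\B^m\|^2 .
\end{equation}
Otherwise reject it, replace $\tau$ by $\theta\tau$ and return to step 2.
\item Stop if $\B^{m+1}=\B^m$.
\end{enumerate}
\end{algo}

Trial points exist by lower semicontinuity. In \cite{SPS} the test is written with $\J^\tau_{\B^m}(\B^m)$, which equals $\J(\B^m)$. The range in step 1 is implicit there: the value $\tau=0$ could never grow, and an upper bound on the initial values is used in the proof of \cite[Theorem 13]{SPS}. All results below also hold if \eqref{eq:test} is used with $\le$.

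If the algorithm stops in iteration $j$, or if the inner loop (steps 2 and 3) of that iteration never ends, we set $\B^m=\B^j$ for $m>j$ and regard these iterations as copies of the $j$-th. Every run then yields an infinite sequence with
\begin{equation}\label{eq:descent}
\delta\|\B^{m+1}-\B^m\|^2\le\Delta_m:=\J(\B^m)-\J(\B^{m+1}).
\end{equation}

\subsection{Convergence theory}

Let Assumption~\ref{ass} hold and let $(\B^m)$ be generated by Algorithm~\ref{alg}.

\begin{theorem}[values and steps]\label{thm:values}
The values $\J(\B^m)$ decrease to some $\J^*\in\R$. The sequence $(\B^m)$ has accumulation points, and each of them satisfies $\J(\B^*)\le\J^*$. This remains true for $\delta=0$. For $\delta>0$, moreover, $\|\B^{m+1}-\B^m\|\to0$.
\end{theorem}

\begin{proof}
The values decrease by \eqref{eq:descent}, and $\J$ is lower semicontinuous on the compact set $\Adm$. This gives the assertions on $\J^*$ and $\B^*$. The last one follows from \eqref{eq:descent} and $\Delta_m\to0$.
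\end{proof}

\begin{definition}[first order optimality]\label{def:opt}
A point $\B\in\Adm$ is first order optimal if
\[
\liminf_{n\to\infty}\frac{\J(\Y^n)-\J(\B)}{t_n}\ge0
\]
whenever $\Y^n\in\Adm$, $t_n\searrow0$ and $(\Y^n-\B)/t_n$ converges.
\end{definition}

If only one entry of $\Y^n$ varies, along one edge, these quotients define the partial derivative of $\J$ in a direction of the tangential cone of that edge. Thus Definition~\ref{def:opt} includes the condition of \cite[Definition 12]{SPS} that all such derivatives be non-negative.

\begin{theorem}[optimality of accumulation points]\label{thm:main}
Every accumulation point $\B^*$ of $(\B^m)$ satisfies
\begin{equation}\label{eq:frechet}
\J(\Y)\ge\J(\B^*)-o(\|\Y-\B^*\|)\qquad\text{as }\Y\to\B^*\text{ in }\Adm .
\end{equation}
In particular, $\B^*$ is first order optimal.
\end{theorem}

\begin{proof}
Let $\eps>0$ and take $C$ from Lemma~\ref{lem:model} for $\bar\B=\B^*$. Let $\Y\in\Adm$ with $d:=\|\Y-\B^*\|>0$ so small that $\sigma:=\eps/d$ satisfies $\sigma\ge\bar\tau$ and $a\sigma/\theta\ge2(C+\delta)$.

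Among the parameters tried in iteration $m$, let $\tau_m$ be the last one not exceeding $\sigma$. Let $\Z^m$ be its trial point and $r_m:=\|\Z^m-\B^m\|$. There are two cases:
\begin{itemize}
\item[(A)] $\Z^m$ is accepted, so $\Z^m=\B^{m+1}$;
\item[(R)] $\Z^m$ is rejected, so $\theta\tau_m$ is tried next and $\tau_m>\sigma/\theta$.
\end{itemize}
In both cases $\J(\Z^m)\ge\J(\B^*)-\delta r_m^2$, because no iterate has a value below $\J(\B^*)$. Since $\Z^m$ minimizes $\J+E^{\tau_m}_{\B^m}$, it follows that
\[
\J(\B^*)-\J(\Y)\le E^{\tau_m}_{\B^m}(\Y)+\delta r_m^2-E^{\tau_m}_{\B^m}(\Z^m).
\]
Take a subsequence along which the same case occurs and $(\B^m,\Z^m,\tau_m)\to(\B^*,\Z,\tau)$. With $r:=\|\Z-\B^*\|$, continuity of $E$ and \eqref{eq:error} give
\[
\J(\B^*)-\J(\Y)\le(b\sigma+C)d^2+\eps d+\big[\eps r-(a\tau-C-\delta)r^2\big].
\]
In case (A) we have $r=0$ by Theorem~\ref{thm:values}. In case (R) we have $\tau\ge\sigma/\theta$, so the bracket is at most $\eps r-\frac{a\sigma}{2\theta}r^2\le\frac{\theta\eps^2}{2a\sigma}$. Inserting $\sigma=\eps/d$, we obtain in either case
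\[
\J(\B^*)-\J(\Y)\le\Big(1+b+\frac{\theta}{2a}\Big)\eps d+Cd^2 .
\]
As $a$, $b$ and $\theta$ do not depend on $\eps$, this proves \eqref{eq:frechet}. First order optimality follows because $\|\Y^n-\B^*\|=O(t_n)$ in Definition~\ref{def:opt}.
\end{proof}

This completes the proof of the main theorem. It also shows that the algorithm can stop, or stay in an inner loop forever, only at a first order optimal point.

We now recover the statement on the inner loop, which was not needed above. As in \cite{SPS}, it rests on the quadratic estimate
\begin{equation}\label{eq:quad}
|f(\B)-f(\bar\B)-\langle\nabla f(\bar\B),\B-\bar\B\rangle|\le C_0\|\B-\bar\B\|^2
\qquad\text{for all }\B,\bar\B\in\Adm .
\end{equation}
By \eqref{eq:identity}, this is equivalent to inequality (8) of \cite{SPS} at $\tau=0$. It holds whenever $f$ is $C^2$ near $\Adm$, by Taylor's theorem for close pairs and boundedness for the others. Under \eqref{eq:quad}, the proof of Lemma~\ref{lem:model} gives \eqref{eq:error} with $\eps=0$ and with one constant $C$ for all $\bar\B$.

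\begin{lemma}[inner iterations]\label{lem:inner}
Assume \eqref{eq:quad}. A trial point $\Z$ with parameter $\tau>\tau_{\max}:=(C+\delta)/a$ satisfies \eqref{eq:test} or equals $\B^m$. Hence every inner loop is finite if \eqref{eq:test} is used with $\le$.
\end{lemma}

\begin{proof}
We have $\J(\Z)+(a\tau-C)\|\Z-\B^m\|^2\le\J^\tau_{\B^m}(\Z)\le\J^\tau_{\B^m}(\B^m)=\J(\B^m)$.
\end{proof}

The exception $\Z=\B^m$ is missing from \cite[Lemma 10]{SPS}. It cannot be avoided, since no point passes the strict test when $\B^m$ is a global minimizer of $\J$.

\begin{remark}[the proof under the quadratic estimate]
If \eqref{eq:quad} is granted, Theorem~\ref{thm:main} also follows from a single chain of inequalities in the manner of \cite{RHL}. By Lemma~\ref{lem:inner}, iteration $m$ has a trial point $\Z\in\{\B^m,\B^{m+1}\}$ with $\tau\le\hat\tau:=\max(\bar\tau,\theta\tau_{\max})$. By \eqref{eq:descent} and \eqref{eq:error}, for all $\Y\in\Adm$,
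\begin{equation}\label{eq:chain}
\begin{aligned}
\J(\B^m)-(1+C/\delta)\Delta_m&\le\J(\Z)-C\|\Z-\B^m\|^2\le\J^\tau_{\B^m}(\Z)\\
&\le\J^\tau_{\B^m}(\Y)\le\J(\Y)+(b\hat\tau+C)\|\Y-\B^m\|^2 .
\end{aligned}
\end{equation}
In the limit, $\J(\B^*)\le\J(\Y)+(b\hat\tau+C)\|\Y-\B^*\|^2$. This is the analogue for SGP of the bound in \cite[Theorem 4]{Pau}.
\end{remark}

\section{Examples}\label{sec:ex}

In \cite[Theorem 11\,b)]{SPS}, convergence of $(\B^m)$ is inferred from $\|\B^{m+1}-\B^m\|\to0$ and the existence of a convergent subsequence. We show that the conclusion can fail, and then that it holds for the applications considered there.

\subsection{A smooth problem with divergent iterates}

The construction adapts the spiral examples for gradient descent \cite{Cur,AMA} to the hyperbolic model.

\begin{theorem}[failure of convergence]
For every $\delta>0$ there is a problem with $K=2$, $\gamma=0$ and $f\in C^\infty$ on which a run of Algorithm~\ref{alg} accepts every trial at $\tau=\delta$ and has a whole circle of accumulation points.
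\end{theorem}

\begin{proof}
Multiplying $f$, $\tau$ and $\delta$ by a common positive factor does not change the iterates, so let $\tau=\delta=\frac14$. Put
\[
S(\alpha):=\begin{pmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{pmatrix},
\qquad \psi(t):=2\cdot\mathbf 1+S(2\pi t).
\]
This single closed edge is the rotational parametrization of \cite[Section 4.3.1]{SPS} with reference tensor $\operatorname{diag}(3,1)$. Let $w:=1+\sqrt2$, $U:=(2+w+\mathrm i)\mathbf 1$ and $L:=(2-w-\mathrm i)\mathbf 1$.

A tensor near $\G$ has a smooth angle $\alpha\in\R/2\pi\mathbb Z$, defined by requiring that the traceless part of its real part be a positive multiple of $S(\alpha)$. On $\G$ the gradient of the angle is $\frac12S'(\alpha)$. We take $f(B_1,B_2)=F(x,y)$, where $x,y$ are the angles of $B_1,B_2$ and $F$ is a smooth function on the torus. This corresponds to a physical objective that does not depend on the state, without regularization.

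\emph{One step.} Consider an entry with current angle $\alpha$, for which the partial derivative of $F$ is $v\ge0$. Then $G=\frac v2S'(\alpha)$ and $G_+-G_-=\frac v2\mathbf 1$. Write $\bar S=S(\alpha)$, $S=S(\alpha+\varphi)$ and $D=S-\bar S$. Since $S^2=\mathbf 1$ and $w^2-1=2w$, the two inverses in \eqref{eq:identity} are $(w\mathbf 1\pm S)/(2w)$. Moreover, $\|D\|^2=4(1-\cos\varphi)$, and $DSD=2(\cos\varphi-1)\bar S$ is orthogonal to $G$. By \eqref{eq:identity}, the entry therefore contributes
\[
\langle G,D\rangle+\Big(\tau+\frac v4\Big)\|D\|^2+\frac{\langle G,DSD\rangle}{2w}
=v\sin\varphi+(1+v)(1-\cos\varphi)
\]
to the model. The unique minimizer modulo $2\pi$ is $\varphi=-\arctan\frac v{1+v}$. So the angle decreases by $t\in[0,\pi/4)$ when
\[
v=P(t):=\frac{\tan t}{1-\tan t}\ \ge\ t .
\]

\emph{The objective.} For small $y>0$ let
\[
h(y):=e^{-1/y},\qquad k(y):=\frac1{y-h(y)}-\frac1y,\qquad p:=P\circ k,\qquad q:=P\circ h,
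\]
\[
F(x,y):=p(y)\sin\Big(x+\frac1y\Big)+\int_0^y\Big(q(t)+\frac{p(t)}{t^2}\Big)\,\mathrm dt,
\]
and let $F=0$ for $y\le0$. The functions $p,q$ and all their derivatives vanish faster than any power of $y$ as $y\searrow0$. Hence $F$ is $C^\infty$, and its Hessian tends to zero as $y\to0$, uniformly in $x$. A cutoff in $y$ turns $F$ into a smooth function on the torus without changing it near $y=0$. Differentiation gives
\[
\nabla F(-1/y,\,y)=(p(y),q(y)).
\]
Thus the trial point computed at $(-1/y,y)$ is $(-1/y-k,\,y-h)$. This equals $(-1/y^+,y^+)$ with $y^+:=y-h(y)\in(0,y)$.

\emph{The run.} Start at $(-1/y_1,y_1)$, with $y_1>0$ so small that the above holds on $(0,y_1]$ and the Hessian of $F$ has norm less than $1$ on $\R\times[0,y_1]$. By Taylor's theorem each trial decreases $F$ by more than
\[
pk+qh-\tfrac12(k^2+h^2)\ge\tfrac12(k^2+h^2)\ge(1-\cos k)+(1-\cos h)=\delta\|\Z-\B^m\|^2,
\]
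so it is accepted. Hence $y_{m+1}=y_m-h(y_m)$, and $y_m\searrow0$. The first angle $-1/y_m$ tends to $-\infty$ with increments tending to zero. It therefore accumulates at every point of the circle.
\end{proof}

\subsection{Problems with analytic data}

In the cloaking and tomography problems of \cite{SPS}, the edges are trigonometric or polynomial. The function $f$ is rational in the real and imaginary parts of $\B$ and has no pole on $\Adm$. Both problems are therefore covered by the next theorem.

We use the gradient inequality of \L ojasiewicz \cite{Loj}: if $H$ is real analytic near $z_0\in\R^K$, there are $c>0$ and $\mu\in(0,1)$ such that $|H(z)-H(z_0)|^\mu\le c|\nabla H(z)|$ near $z_0$. The summation at the end of the proof is the standard way of applying it, see \cite{AMA}.

\begin{theorem}[convergence of the whole sequence]
Let $f$ be real analytic near $\Adm$, let every $\psi_l$ be real analytic near $[0,1]$, and let $J^g$ be given by \eqref{eq:gray}. Then $\sum_m\|\B^{m+1}-\B^m\|<\infty$, and $(\B^m)$ converges to a first order optimal point.
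\end{theorem}

\begin{proof}
For each of the finitely many tuples $\ell=(l_1,\dots,l_K)$ of edges, define periodic analytic maps on $\R^K$ by
\[
\Phi_\ell(z):=\big(\psi_{l_i}(\sin^2z_i)\big)_{i\le K},\qquad
H_\ell(z):=f(\Phi_\ell(z))+\gamma\sum_i\sin^2z_i\cos^2z_i .
\]
By \eqref{eq:gray} we have $\J\circ\Phi_\ell\le H_\ell$, and for each $m$ there are $\ell$ and $z\in[0,\pi/2]^K$ with $\B^m=\Phi_\ell(z)$ and $\J(\B^m)=H_\ell(z)$. Insert $\Y=\Phi_\ell(z+\xi)$ into \eqref{eq:chain}. As $\Phi_\ell$ is Lipschitz and $H_\ell$ has a bounded Hessian,
\[
-(1+C/\delta)\Delta_m\le\nabla H_\ell(z)\cdot\xi+c_1|\xi|^2\qquad\text{for all }\xi\in\R^K .
\]
Here and below the constants $c_j>0$ do not depend on $m$. Minimizing over $\xi$ gives $|\nabla H_\ell(z)|\le c_2\sqrt{\Delta_m}$.

Let $\rho_m:=\J(\B^m)-\J^*$. Cover each of the compact sets $\{H_\ell=\J^*\}\cap[0,\pi/2]^K$ by finitely many open neighborhoods in which the gradient inequality holds, and let $\mu$ be the largest exponent. On the rest of the cube, $|H_\ell-\J^*|$ is bounded away from zero. Since $\rho_m\to0$, we obtain $\rho_m^\mu\le c_3\sqrt{\Delta_m}$ for large $m$.

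If some $\rho_m$ vanishes, the sequence is eventually constant by \eqref{eq:descent}. Otherwise \eqref{eq:descent} and the concavity of $t\mapsto t^{1-\mu}$ give, for large $m$,
\[
\sqrt\delta\,\|\B^{m+1}-\B^m\|\le\sqrt{\Delta_m}\le c_3\frac{\rho_m-\rho_{m+1}}{\rho_m^\mu}
\le\frac{c_3}{1-\mu}\big(\rho_m^{1-\mu}-\rho_{m+1}^{1-\mu}\big).
\]
The right-hand side is summable. The limit of $(\B^m)$ is first order optimal by Theorem~\ref{thm:main}.
\end{proof}

\section{Concluding Remarks}

First order optimality of the accumulation points of SGP has been derived from three facts: $\J$ is lower semicontinuous on a compact set, the model error is continuous, and it satisfies \eqref{eq:error}. Neither the graph structure nor separability enters the argument. Theorems~\ref{thm:values} and~\ref{thm:main} therefore hold for any compact material catalogue and any family of models with these properties. Convergence of the whole sequence is a separate matter, for which smoothness is not enough and analyticity is.

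\begin{thebibliography}{99}

\bibitem{AMA}
{\sc P.-A. Absil, R. Mahony, and B. Andrews}, {\em Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.

\bibitem{Ber}
{\sc D.~P. Bertsekas}, {\em Nonlinear Programming}, Athena Scientific, Belmont, 2nd~ed., 1999.

\bibitem{Cur}
{\sc H.~B. Curry}, {\em The method of steepest descent for non-linear minimization problems}, Quart. Appl. Math., 2 (1944), pp.~258--261.

\bibitem{DIL}
{\sc D. Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis}, {\em Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria}, arXiv:1610.03446, 2016.

\bibitem{KY}
{\sc K. Kume and I. Yamada}, {\em Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms}, arXiv:2609.03950, 2026.

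\bibitem{Loj}
{\sc S. \L ojasiewicz}, {\em Ensembles semi-analytiques}, lecture notes, IH\'ES, 1965.

\bibitem{Nees}
{\sc N. Nees, L. Pflug, B. Mann, and M. Stingl}, {\em Multi-material design optimization of optical properties of particulate products by discrete dipole approximation and sequential global programming}, Struct. Multidiscip. Optim., 66 (2023), article 5.

\bibitem{OW}
{\sc G. Olikier and I. Waldspurger}, {\em Projected gradient descent accumulates at Bouligand stationary points}, SIAM J. Optim. (2025); arXiv:2403.02530.

\bibitem{Pau}
{\sc E. Pauwels}, {\em A note on stationarity in constrained optimization}, arXiv:2402.09831, 2024.

\bibitem{RHL}
{\sc M. Razaviyayn, M. Hong, and Z.-Q. Luo}, {\em A unified convergence analysis of block successive minimization methods for nonsmooth optimization}, SIAM J. Optim., 23 (2013), pp.~1126--1153; arXiv:1209.2385.

\bibitem{SPS}
{\sc J. Semmler, L. Pflug, and M. Stingl}, {\em Material optimization in transverse electromagnetic scattering applications}, arXiv:1707.04137, 2017; SIAM J. Sci. Comput., 40 (2018), pp.~B85--B109.

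\bibitem{SKL}
{\sc M. Stingl, M. Ko\v{c}vara, and G. Leugering}, {\em A sequential convex semidefinite programming algorithm with an application to multiple-load free material optimization}, SIAM J. Optim., 20 (2009), pp.~130--155.

\bibitem{Sv87}
{\sc K. Svanberg}, {\em The method of moving asymptotes---a new method for structural optimization}, Int. J. Numer. Methods Eng., 24 (1987), pp.~359--373.

\bibitem{TSP}
{\sc A. Themelis, L. Stella, and P. Patrinos}, {\em Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms}, SIAM J. Optim., 28 (2018), pp.~2274--2303.

\bibitem{Vu}
{\sc B.~N. Vu, V. Luke\v{s}, M. Stingl, and E. Rohan}, {\em A sequential global programming approach for two-scale optimization of homogenized multiphysics problems with application to Biot porous media}, arXiv:2301.11852, 2023.

\end{thebibliography}
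\end{document}
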